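# Population Size in Combined Global and Local Search: A Success Bound and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the probability that a population search reaches a prescribed basin, in particular that of a global minimum. The search replaces its worst individual by the result of a nonmonotone local search started at a survivor. Suppose that the function is continuous and has no plateaus, and that the local search is *complete*, meaning that it returns a uniform point of a connected component of a sublevel set. Then $p$ individuals succeed with probability at least $\exp(-2\Lambda/p)$, where $\Lambda$ is an explicit integral of basin volumes. If the target has relative volume $e^{-H}$, a population of size about $8\Lambda$ succeeds with probability at least $1/2$ after $O(\Lambda H)$ local searches. For $H\ge 8$ and $5(1+H)\le\Lambda\le e^{H/2}$, this is optimal up to a constant factor among all algorithms that use function values and complete local searches, in the worst case over continuous periodic functions of two or more variables. A version with prescribed reference values obeys a bound of the same form for every volume preserving local search, however short. It gives an explicit count of function evaluations when the part of each sublevel set that communicates with the target is a union of large convex sets.

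**Key words:** Derivative-free, Global optimization, Nonmonotone, Oracle complexity, Population size

## 1. Introduction

This paper studies how many individuals a population needs in order to keep the basin of a global minimum. Let $f$ be continuous on a box or flat torus $S$, with volume normalized so that $\operatorname{vol}S=1$. For $f(x)<\varphi$, the *basin* $B(x,\varphi)$ is the connected component of $\{f<\varphi\}$ that contains $x$.

Fix a level $\varphi_*$ and a basin $T$ at that level, called the *target*. For $\varphi\ge\varphi_*$, let $C(\varphi)$ be the basin at level $\varphi$ that contains $T$, and put
$$v(\varphi)=\operatorname{vol}C(\varphi),\qquad V(\varphi)=\operatorname{vol}\{f<\varphi\}.$$
Our results are stated in terms of
$$\Lambda=\int_S\frac{dx}{v(\max\{f(x),\varphi_*\})},\qquad H=\log\frac1{\operatorname{vol}T}.\tag{1}$$
If every level set has volume zero, then $V(f(x))$ is uniformly distributed on $[0,1]$. Consequently
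$$V\le\kappa v\ \text{ on }[\varphi_*,\infty)\quad\Longrightarrow\quad\Lambda\le\kappa(1+H).\tag{2}$$

García-Palomares, González-Castaño and Burguillo-Rial (2006) proposed the Combined Global and Local Search (CGLS). The worst value in the population serves as the reference value of a nonmonotone local search, and the resulting point replaces the worst individual. Their theory concerns stationary points. Their experiments show a global effect: on Shekel's function the success rate rises from 21% to 100% as the population grows from 20 to 500. This raises two questions. Which feature of $f$ determines a sufficient population size? Could another way of organizing the local searches do much better?

We answer both for randomized forms of their scheme.

* With complete local searches and no plateaus, $p$ individuals reach $T$ with probability at least $\exp(-2\Lambda/p)$ (Theorem 3). Nothing is assumed about the number or the shapes of the other basins.
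* In the same setting, the worst-case cost of reaching $T$ is of exact order $\Lambda H$, for periodic functions of $n\ge2$ variables and the range of $\Lambda$ and $H$ given in the abstract (Theorem 9). Replacing the worst individual attains this order. Restarts, clustering and backtracking can therefore improve it by at most a constant factor.
* With prescribed reference values, a bound of the same form holds for every measurable $f$ and every volume preserving local search (Theorem 2). Theorem 5 turns it into a count of function evaluations under a geometric assumption.

Section 2 reviews related methods and describes the local searches. Section 3 proves the success bounds. Section 4 treats local searches of finite length, Section 5 proves the lower bounds, and Section 6 discusses the limits of the results.

Regarding notation, integrals and norms of functions refer to the normalized volume, and $1_A$ is the indicator of $A$. For a Markov kernel $K$ we write $Kg(x)=\int g(y)K(x,dy)$. Superscripts on vectors denote components. Logarithms are natural, and $0\log0=0$.

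## 2. Local Search

The closest earlier work may be grouped as follows.

*Sampling the whole sublevel set.* Pure adaptive search (Zabinsky and Smith, 1992) and ideal nested sampling (Skilling, 2006) draw each new point uniformly from $\{f<\varphi\}$. Such a draw can enter an unoccupied basin, which a local search cannot do.

*Local search + replacement of the worst.* Nested sampling is often run with a local walk from a surviving point, and it then has the structure of CGLS. Buchner (2026) studies the resulting loss of modes. For two modes he proposes a heuristic population size of the order of the logarithmic volume compression divided by the share of the smaller mode. Theorem 3 and (2) prove a sufficient condition of this form for any number of basins, whose shares may vary with the level.

*Local search + cloning.* Aldous and Vazirani (1994) showed that cloning the surviving particles finds a deepest vertex of a tree, with a population polynomial in the depth and in an imbalance parameter. Dimitriou and Impagliazzo (1996) applied this idea to the tree of components of sublevel sets. That viewpoint, and the exponential advantage of cloning over independent runs, come from these two papers.

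*Sequential Monte Carlo.* The finite population bounds of Cérou et al. (2011) and Huggins and Roy (2019) involve comparisons between all pairs of levels. Mathews and Schmidler (2024) and Lee and Santana-Gijzen (2024) need mixing only inside the modes, but their bounds depend on the smallest weight of a mode. In optimization, that weight tends to zero whenever a local basin disappears.

Our bound involves only the total sublevel volumes and the spreading of the search run backwards from the target. We know of no earlier lower bound that matches the cost of a population search in this setting.

Let $\varphi_1>\dots>\varphi_J$ be reference values. Put $S_0=S$, $S_j=\{x\in S:f(x)<\varphi_j\}$ and $S_{J+1}=\emptyset$. Each result will say which of the following assumptions it uses.

**A1.** The function $f$ is measurable. The local search at level $\varphi_j$ is a Markov kernel $K_j$ on $S_j$ that preserves volume: $\int_{S_j}K_jg=\int_{S_j}g$ for all bounded measurable $g$.

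**A2.** The set $S$ is a box or a flat torus, $f$ is continuous, and $\operatorname{vol}\{f=\varphi\}=0$ for every $\varphi$.

Assumption **A1** holds for any fixed number of symmetric random steps, when a trial point $y$ is accepted exactly if $y\in S$ and $f(y)<\varphi_j$. Table I gives an example. This is the nonmonotone test of CGLS with $\alpha=1$ and no forcing term.

**Table I.** Nonmonotone local search from $x$ with reference value $\varphi$

```
Parameters: τ > 0, β > 0, number of steps m
REPEAT m times
    With probability 1/2 do nothing; otherwise
        draw a uniform unit vector d and a uniform U in [0,1]
        y = x + τ exp(−βU) d
        IF y ∈ S and f(y) < φ THEN x = y
RETURN x
```

A *complete local search* from $x$ at level $\varphi$ returns a uniform point of $B(x,\varphi)$. It idealizes a long search with small steps, and it also preserves volume.

Under **A2**, basins are open, and
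$$B(x,\varphi)=\bigcup_{f(x)<\varphi'<\varphi}B(x,\varphi').\tag{3}$$
Indeed, the unions on the right, formed for the different points of one basin, partition that connected set into open sets.

## 3. Global Optimization Algorithms

We begin with prescribed reference values. Throughout, $p\ge2$.

**Table II.** Algorithm A: prescribed reference values

```
Draw p independent uniform points of S
FOR j = 1 TO J
    The survivors are the individuals in S_j; IF there are none, STOP
    Replace each other individual, independently, by a copy of a uniform survivor
    Move all p individuals independently by the local search K_j
END FOR
```

Let $q_j$ be the number of survivors at level $j$, and let $x_{j1},\dots,x_{jp}$ be the population after the move. Define weights
$$w_0=1/p,\qquad w_j=w_{j-1}q_j/p.$$
After an early stop, all weights and weighted sums are zero. The next identity is the standard unbiasedness property of such systems (Del Moral, 2004).

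LEMMA 1. *Under **A1**, $E\,[w_j\sum_i g(x_{ji})]=\int_{S_j}g$ for bounded measurable $g$. In particular, $E\,w_j=\operatorname{vol}(S_j)/p$.*

*Proof.* The case $j=0$ is clear. Each survivor has on average $p/q_j$ copies, itself included. Given the past, the expectation of the weighted sum is therefore
$$w_{j-1}\sum_i(1_{S_j}K_jg)(x_{j-1,i}).$$
Induction and **A1** finish the proof. □

A *certificate* for a measurable set $T\subseteq S_J$ consists of measurable functions $h_0,\dots,h_J\ge0$ and numbers $u_1\ge\dots\ge u_{J+1}>0$ such that
$$\int_S h_0=1,\qquad h_{j-1}\le1_{S_j}K_jh_j,\qquad h_j\le\frac1{u_{j+1}},\qquad h_J=0\text{ outside }T.\tag{4}$$
Its cost is
$$\Lambda_u=\sum_{j=1}^{J+1}\frac{\operatorname{vol}(S_{j-1}\setminus S_j)}{u_j}.\tag{5}$$

A certificate exists whenever $\operatorname{vol}T>0$. Take $h_J=1_T/\operatorname{vol}T$, use equality in the recursion, and put $u_{j+1}=1/\sup h_j$. Then $h_j$ is the density of the local search run backwards from $T$ through increasing levels, and $u_{j+1}$ measures the volume over which it has spread.

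THEOREM 2 (Arbitrary local search). *Assume **A1**. For every certificate, the final population of Algorithm A meets $T$ with probability at least $\exp(-2\Lambda_u/p)$.*

*Proof.* Give each individual a mark $\xi\in[0,1]$, initially $1$ and inherited by its copies. When an individual moves from $x$ at level $j$, multiply its mark by $h_{j-1}(x)/K_jh_j(x)$, reading $0/0$ as $0$. After level $j$ put
$$a_i=w_j\xi_ih_j(x_{ji}),\qquad M=\sum_ia_i,\qquad b=\frac{2w_j}{u_{j+1}},$$
so that $2a_i\le b$. We follow the potential
$$G=\sum_ia_i\log(b+M-a_i).$$
The use of size biasing to bound $E\,M\log M$ is in the spirit of Lyons et al. (1995). Initially $E\,M=1$, and independence and Jensen's inequality give
$$E\,G\le\log(b+1)\le\frac2{pu_1}.$$
We split the passage from level $j-1$ to level $j$ into three operations.

*Selection.* By (4), individuals outside $S_j$ have $a_i=0$. If there are no survivors, $G$ and $M$ are zero and remain so. Otherwise let $\theta=q_j/p$, and let $\nu_i$ be the number of copies of survivor $i$, itself included. Give each copy the value $\theta a_i$, and replace $b$ by $\theta b$.

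The numbers $\nu_i-1$ are multinomial. Conditionally on the past,
$$E\,\nu_i=\frac1\theta,\qquad E\,\nu_i\nu_l\le\frac1{\theta^2}+1_{\{i=l\}}\frac{1-\theta}{\theta}.$$
The mean of $M$ is thus preserved. The new potential is $\sum_ia_i\,\theta\nu_i\log Y_i$, where
$$Y_i=\theta b+\theta\sum_l\nu_la_l-\theta a_i.$$
Since $(1+\theta)a_i\le b$,
$$E\,[\theta\nu_iY_i]\le M+\theta b-\theta^2a_i\le M+b-a_i.$$
The weight $\theta\nu_i$ has mean one. Jensen's inequality with this weight shows that selection does not increase the expected potential.

*Increase of $b$.* Raise $b$ from $2w_j/u_j$ to $2w_j/u_{j+1}$. Since $a_i\le b$,
$$\frac{\partial G}{\partial b}=\sum_i\frac{a_i}{b+M-a_i}\le1.$$
Hence $G$ grows by at most $2w_j(1/u_{j+1}-1/u_j)$.

*Local search.* The new values $a_i'$ are conditionally independent. By the rule for the marks, their means are the current values $a_i$. Therefore
$$E\Big[a_i'\log\Big(b+\sum_{l\ne i}a_l'\Big)\Big]\le a_i\log\Big(b+\sum_{l\ne i}a_l\Big).$$
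Again the mean of $M$ is preserved and the expected potential does not increase.

Let $M_J$ and $G_J$ be the final values. We have $E\,M_J=1$ and $G_J\ge M_J\log M_J$. Lemma 1 and summation by parts give
$$E\,M_J\log M_J\le\frac2p\Big[\frac1{u_1}+\sum_{j=1}^J\operatorname{vol}(S_j)\Big(\frac1{u_{j+1}}-\frac1{u_j}\Big)\Big]=\frac{2\Lambda_u}p.\tag{6}$$
Jensen's inequality on the event $\{M_J>0\}$ bounds the left side from below by $-\log P(M_J>0)$. On that event some individual lies in $T$. □

We shall need one more consequence of (6). The function $s\log s-s+1$ is nonnegative, and it exceeds $1/2$ on $[0,e^{-2}]$. Markov's inequality gives
$$P(M_J\le e^{-2})\le4\Lambda_u/p.\tag{7}$$

We now let the population choose its own reference values, as in CGLS. The only parameter is $p$. Under **A2**, ties have probability zero.

**Table III.** Algorithm B: replacement of the worst individual

```
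Draw p independent uniform points of S
REPEAT
    Let x_w be the worst individual, and φ = f(x_w)
    Choose a parent x uniformly among the other p − 1 individuals
    Replace x_w by the result of a complete local search from x at level φ
```

THEOREM 3 (Population size). *Assume **A2**, and let $T$, $\Lambda$ and $H$ be as in (1).*

*(a) Algorithm B generates a point of $T$ with probability at least $\exp(-2\Lambda/p)$.*

*(b) With probability at least $1-4\Lambda/p$, it does so within $p(H+2)$ iterations.*

*Proof.* Take a grid $\varphi_0>\varphi_1>\dots>\varphi_J=\varphi_*$ with $\varphi_0>\max f$, and consider Algorithm A with complete local searches. A certificate is given by
$$h_{j-1}=\frac{1_{C(\varphi_j)}}{v(\varphi_j)},\quad u_j=v(\varphi_j)\quad(1\le j\le J),\qquad h_J=\frac{1_T}{\operatorname{vol}T},\quad u_{J+1}=\operatorname{vol}T.$$
By (3), $v$ is left continuous. Dominated convergence shows that $\Lambda_u\to\Lambda$ as the mesh of the grid tends to zero. For this certificate, $M_J$ is $w_Je^H$ times the number of final individuals in $T$.

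Let A′ be the variant in which only the new copies move. Call *history* the list of survivors, parents and occupied basins at the levels passed so far. In both variants, given the history, the individuals are independent and uniform in their current basins. This follows by induction, because a uniform point conditioned to lie in a smaller basin is uniform there. The histories thus have the same law, and so (6) and (7) hold for A′.

Fix $N$, and stop Algorithm B after $N$ iterations or when all values are below $\varphi_*$, whichever comes first. Its *record* consists of the initial points, the parents and the new points. For an iteration with reference value $\varphi$, let $\varphi'$ be the largest grid level not exceeding $\varphi$. Call the record *resolved* if, in every iteration, the other $p-1$ individuals have values below $\varphi'$ and the new point lies in the parent's basin at level $\varphi'$. By (3), the probability of a resolved record tends to one as the mesh tends to zero.

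A resolved record is also a possible beginning of A′, with at most one removal per grid level. Its density under A′ is at least its density under B, since each new point is drawn uniformly from a smaller set. It follows that, if a set of records forces $M_J\le s$ in A′, its probability under B is at most the upper limit of $P(M_J\le s)$ as the mesh tends to zero.

For (b), take $N=\lfloor p(H+2)\rfloor+1$, and suppose that no point of $T$ appears within $N-1$ iterations. If the run has stopped by then, $M_J=0$. Otherwise there are at least $N$ single removals, and
$$M_J\le pw_Je^H\le(1-1/p)^Ne^H\le e^{-2}.$$
Now (7) proves (b).

For (a), suppose that $\varphi\ge\varphi_*$ and that some individual lies in $C(\varphi)$. Then the next point belongs to $T$ with conditional probability at least $\operatorname{vol}(T)/(p-1)$. Hence, almost surely, a run that never enters $T$ reaches after finitely many iterations a population with no individual in $C(\max\{\varphi,\varphi_*\})$. Such a record forces $M_J=0$. For each $N$, the probability of these records is therefore at most $1-\exp(-2\Lambda/p)$. Let $N\to\infty$. □

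García-Palomares et al. (2006) name the determination of all global minima as an ultimate goal. Theorem 3 gives a population size for this purpose too.

COROLLARY 4. *Assume **A2**. Let $T_1,\dots,T_k$ be basins at level $\varphi_*$, with integrals $\Lambda_1,\dots,\Lambda_k$. With probability at least $1-2\sum_i\Lambda_i/p$, some population of Algorithm B meets all of them.*

*Proof.* By Theorem 3(a), each $T_i$ is missed with probability at most $2\Lambda_i/p$. A new point can enter an unoccupied $T_i$ only while the reference value is at least $\varphi_*$. During that time no point of any $T_i$ is removed. □

For example, let $f$ be of class $C^2$, with finitely many global minimizers $z_i$, all interior and nondegenerate. Let $\pi_i$ be proportional to $\det(\nabla^2f(z_i))^{-1/2}$, with $\sum_i\pi_i=1$. At level $\min f+\epsilon$, the volume $V$ is asymptotic to a multiple of $\epsilon^{n/2}$, and the share of the basin of $z_i$ tends to $\pi_i$. Thus
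$$\Lambda_i\sim\frac{n}{2\pi_i}\log\frac1\epsilon\qquad(\epsilon\to0).$$
For such an $f$, a population of order $\log(1/\epsilon)$ locates all global minima to accuracy $\epsilon$ with any fixed confidence.

## 4. Implementation with Finite Local Searches

A local walk may need a very long time to cross a narrow passage inside a basin. Theorem 2 does not require such crossings. It only requires the walk to leave sets of small volume. The following assumption makes this concrete.

**A3.** The set $S\subset\mathbb R^n$ is a box of diameter $D$, $f$ is measurable, and $0<\tau\le D$. There are sets $C_1\supseteq\dots\supseteq C_J\supseteq T$ and numbers $u_1\ge\dots\ge u_{J+1}>0$ such that:

(a) $C_j\subseteq S_j$, and every point of $S_j\setminus C_j$ is at distance at least $\tau$ from $C_j$;

(b) $C_j$ is a union of at most $k$ convex sets, each of volume at least $2u_j$ and each containing a ball of radius $r$;

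(c) $\operatorname{vol}T\ge u_{J+1}$.

Unions of convex sets arise, for instance, when $f$ is a minimum of convex functions. Nothing is assumed about how the sets overlap, or about the shape of $S_j\setminus C_j$.

THEOREM 5. *There is an absolute constant $c$ with the following property. Assume **A3**, and run Algorithm A with the local search of Table I, where*
$$\beta=c\log\frac{2nkJD}{r\,u_{J+1}},\qquad m=\Big\lceil\frac{c\,kn^2\beta^2D^4}{r^2\tau^2}\Big\rceil.$$
*The algorithm uses at most $p(1+Jm)$ function evaluations. Its final population meets $T$ with probability at least $\exp(-4\Lambda_u/p)$, where $\Lambda_u$ is given by (5).*

*Proof.* We use two published facts.

* Hit-and-run chooses a uniform direction and then a uniform point on the resulting chord. In a convex body of diameter at most $D$ that contains a ball of radius $r$, its conductance is at least $\Phi=c_0r/(nD)$, with $c_0>0$ absolute (Lovász and Vempala, 2006).
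* For a reversible chain of conductance at least $\Phi$, the Dirichlet form of a function $g\ge0$ supported on at most half of the space is at least $(\Phi^2/2)\int g^2$. This is Cheeger's inequality (Lawler and Sokal, 1988).

Fix $j$ and write $u=u_{J+1}$. Let $L$ be the kernel of one step of Table I on $S_j$, and let $\mathcal E(g)=\langle g,g-Lg\rangle$. For $A\subseteq S_j$ put
$$Q_A(s)=E_d\int1_A(x)\,1_A(x+sd)\,(g(x+sd)-g(x))^2\,dx.$$
Then
$$\mathcal E(g)=\frac1{4\beta}\int_{\tau e^{-\beta}}^\tau Q_{S_j}(s)\,\frac{ds}s.$$

Suppose that $0\le g\le1/u$, and that $g$ is supported on a subset of $C_j$ of volume at most $u_j$. Let $A$ be one of the convex sets in **A3**(b), and let $\ell(x,d)$ be the length of its chord through $x$ in direction $d$. The Dirichlet form of hit-and-run on $A$ is
$$E_d\int_A\int_0^D1_A(x+sd)\,\frac{(g(x+sd)-g(x))^2}{\ell(x,d)}\,ds\,dx.$$

Put $N=\lceil D/\tau\rceil$, and split the inner integral at $s_0=N\tau e^{-\beta}\le2De^{-\beta}$. Where the integrand is nonzero, $\ell\ge s$. Cutting a segment into $N$ equal parts and applying the Cauchy–Schwarz inequality gives $Q_A(s)\le N^2Q_A(s/N)$. The part $s\ge s_0$ is therefore at most $4N^2\beta\,\mathcal E(g)$.

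The integral $\int_Adx/\ell(x,d)$ is the normalized area of a projection of $A$. This is at most the normalized surface area of $A$, hence at most $(n/r)\operatorname{vol}A$. The part $s<s_0$ is therefore at most $ns_0/(ru^2)$.

Applying Cheeger's inequality and summing over the convex sets, we obtain
$$\|g\|_2^2\le\Gamma\,\mathcal E(g)+\eta,\qquad\Gamma=\frac{8kN^2\beta}{\Phi^2},\qquad\eta=\frac{2kns_0}{\Phi^2ru^2}.$$
The kernel $L$ is reversible and lazy, so its spectrum lies in $[0,1]$. Thus
$$\|Lg\|_2^2\le\|g\|_2^2-\mathcal E(g)\le(1-1/\Gamma)\|g\|_2^2+\eta/\Gamma.\tag{8}$$

Now start from $h_J=1_T/\operatorname{vol}T$, and define
$$h_{j-1}=1_{S_j}\min\{L^mh_j,\,1/u_j\},$$
using at each level its own kernel $L$. By induction and **A3**(a), every $L^ih_j$ is supported in $C_j$, is bounded by $1/u$, and has integral at most one.

As in spectral profile arguments (Goel et al., 2006), consider the excess $g_i=(L^ih_j-1/u_j)_+$. Its support has volume at most $u_j$, and $g_{i+1}\le Lg_i$. Iterating (8) gives, for $c$ large enough,
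$$\|g_m\|_2^2\le e^{-m/\Gamma}u^{-2}+\eta\le\frac1{4J^2}.$$
Each truncation thus removes mass at most $1/(2J)$, so $\rho=\int h_0\ge1/2$. The functions $h_j/\rho$ and the numbers $\rho u_j$ form a certificate of cost at most $2\Lambda_u$. Theorem 2 completes the proof. □

## 5. Lower Bounds

Our examples come from finite rooted trees with edge lengths. A *runner* descends from the root according to a Markov rule, chooses a branch at each fork, and eventually stops. Let $\mu$ be the law of its stopping point. In our examples $\mu$ has a density bounded above and away from zero.

Traverse the tree in depth-first order, passing over each edge twice. Choose the speed so that each pass over a segment takes half of its $\mu$-measure in time. Let $F$ be minus the depth, as a function of time. Then $F$ is continuous on the circle $\mathbb R/\mathbb Z$ and has no plateaus. Its basins at level $-s$ correspond to the components of the part of the tree deeper than $s$, and their volumes are given by $\mu$. A complete local search amounts to releasing a runner at the top of such a component.

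The first example shows that the exponent in Theorem 3(a) has the right order for every population size.

PROPOSITION 6. *For every $p\ge2$ and $J\ge1$ there are a function satisfying **A2** and a target containing its global minimizer such that $(p-1)J\le\Lambda\le3pJ$, and Algorithm B reaches the target with probability at most $\exp(-\Lambda/(11p))$.*

*Proof.* Take a main path of $J+1$ unit edges, and attach a dead end of length $1/2$ at each depth $0,\dots,J-1$. At each fork the runner follows the main path with probability $1/p$. On each of the first $J$ main edges it stops with probability $1/2$, at a uniform point. On the other edges it always stops at a uniform point. The target is the last main edge.

Each depth interval $(j,j+1)$ with $j<J$ contributes between $p-1$ and $2p$ to (1). The target contributes $1$. This gives the bounds on $\Lambda$.

Consider the first time at which the whole population is deeper than $j$. Every individual was drawn from a basin containing the entire set of points deeper than $j$, and nothing so far has depended on its position in that set. The individuals are therefore independent and uniform in it. With conditional probability $(1-1/p)^p\ge1/4$, all of them lie in the dead end, and the target is lost. The success probability is thus at most $(3/4)^J\le\exp(-\Lambda/(11p))$. □

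For the general lower bound we hide a path whose volume shrinks only slightly more slowly than that of its competitors.

Fix integers $k\ge5$ and $J\ge0$, and put $A=2^J$. The tree has generations $j=0,\dots,J$. Generation $j$ consists of $k4^j$ edges of length $A2^{-j}$: the root has $k$ branches, and each later fork has four. Each edge of generation $J$ is followed by one terminal edge.

One of the $kA^2$ terminal edges, denoted by $z$, has length $2$. The others have length $1$. The runner chooses branches uniformly. In generation $j$ it stops at rate $1$ per unit length on the path to $z$, and elsewhere at rate
$$1+\epsilon_j,\qquad\epsilon_j=3\cdot2^j/A.$$
On a terminal edge it stops at a uniform point. Let $F_z$ be the resulting function. Its target $\{F_z<\min F_z+1\}$ corresponds to the lower half of $z$.

The path to $z$ has length $2A-1$, so
$$H=\log(2kA^2)+2A-1\le\log k+4A.\tag{9}$$
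The ratio $V/v$ equals $k$ just below the root. Along one generation, $V/v-1$ decreases by the factor $e^{-3}<1/20$. At the next fork $V/v$ is multiplied by four. If the ratio is at most $k$ at the start of a generation, it is therefore at most $4+k/5\le k$ at the start of the next. It does not increase along the terminal edges. By (2),
$$\Lambda\le k(1+H).\tag{10}$$

A *tree strategy* releases runners one at a time, at the root or along the path to an earlier stopping point, and observes where they stop. It may be adaptive and randomized, and it knows everything about the construction except $z$.

LEMMA 7. *Let $z$ be uniform among the terminal edges. A tree strategy with $N\le kA^2/25$ runners reaches $z$ with probability at most $0.34$.*

*Proof.* We use the change of measure familiar from bandit lower bounds (Auer et al., 2002). Shortening $z$ to length $1$ does not alter the probability that a runner enters it. Let $P_z$ be the law of the observations after this change. Let $P_0$ be their law when the stopping rate is $1+\epsilon_j$ on every edge of generation $j$.

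Each runner enters at most one terminal edge. The average over $z$ of $P_0(z\text{ is reached})$ is thus at most $N/(kA^2)\le0.04$.

Let $\ell_j(z)$ be the total distance covered by the runners on the generation $j$ edge of the path to $z$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_z)=\sum_j\big[(1+\epsilon_j)\log(1+\epsilon_j)-\epsilon_j\big]\,E_0\ell_j(z)\le\sum_j\frac{\epsilon_j^2}2\,E_0\ell_j(z).$$
A given edge of generation $j$ lies on this path for a fraction $1/(k4^j)$ of the choices of $z$, and
$$\frac{\epsilon_j^2}{2k4^j}=\frac9{2kA^2}\qquad\text{for every }j.$$
All stopping rates are at least one, so each runner covers expected distance at most one before the terminal edges. The average relative entropy is therefore at most $9N/(2kA^2)\le0.18$. By Pinsker's inequality, the average total variation distance between $P_0$ and $P_z$ is at most $0.3$. Adding the two estimates proves the lemma. □

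A general algorithm also sees coordinates and may evaluate $f$ anywhere. By a *call* we mean either an evaluation of $f$, or a complete local search from a chosen point at a chosen level, which returns a point and its value. An algorithm *finds* $T$ if it evaluates $f$ at a point of $T$ or receives such a point. Algorithms may be randomized, and are assumed to be measurable.

The next lemma makes the coordinates useless. Its device is a continuous analogue of the construction of Luby and Rackoff (1988).

LEMMA 8. *Let $S=(\mathbb R/\mathbb Z)^n$ with $n\ge2$. For every algorithm that makes at most $kA^2/50$ calls, there is an $f$ satisfying **A2**, (9) and (10), with connected target $T=\{f<\min f+1\}$, on which the algorithm finds $T$ with probability less than $1/2$.*

*Proof.* For $i=1,2,3$ let $R_i=U_i+\sigma W_i \pmod 1$. Here the $U_i$ are uniform on the circle, the $W_i$ are Brownian bridges on $[0,1]$, and all are independent. Each $R_i$ is a continuous map of the circle to itself. Put
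$$\alpha=x^2+R_1(x^1),\qquad\beta=x^1+R_2(\alpha),\qquad\gamma=\alpha+R_3(\beta),\qquad f(x)=F_z(\gamma).$$
The map $x\mapsto(\beta,\gamma,x^3,\dots,x^n)$ is a composition of three shears, hence a volume preserving homeomorphism. So $f$ satisfies **A2**, and it has the same basin volumes as $F_z$.

By at most doubling the number of calls, we may assume that the starting point of each local search has been evaluated. An evaluation computes $\alpha,\beta,\gamma$ in this order. A local search draws $\gamma$ uniformly from a basin of $F_z$, draws $\beta,x^3,\dots,x^n$ uniformly, and computes
$$\alpha=\gamma-R_3(\beta),\qquad x^1=\beta-R_2(\alpha),\qquad x^2=\alpha-R_1(x^1).$$
Each call thus reads each $R_i$ once. We regard $R_i(0)=U_i$ as read at the outset.

Consider a second experiment, in which each $R_i$ returns an independent uniform number at every new argument. There are finitely many reads. Hence the probability that two distinct arguments of some $R_i$ lie within distance $\delta$ tends to zero with $\delta$.

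In the original experiment, a read at distance at least $\delta$ from all earlier arguments is, given the earlier values of the bridge, a normal variable of variance at least $\sigma^2\delta/2$ reduced modulo one. Its law tends to the uniform law in total variation as $\sigma\to\infty$, uniformly in its mean. Choosing first $\delta$ and then $\sigma$, we can couple the two experiments so that they agree with probability at least $0.9$.

In a third experiment, an evaluation at a new pair $(x^1,x^2)$ receives fresh uniform $\beta$ and $\gamma$. A local search draws $\gamma$ from the basin and receives fresh uniform $\beta$ and $x$. In both cases $\alpha$ is defined as $x^2+R_1(x^1)$, with $R_1$ as in the second experiment. The answers are now independent of $R_1$. Almost surely, therefore, distinct pairs $(x^1,x^2)$ have distinct nonzero values of $\alpha$ and of $\beta$, and each local search returns a new $x^1$. As long as this holds, the second and third experiments have the same transition laws. So they have the same law.

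In the third experiment the returned coordinates carry no information. An evaluation at a new pair is a runner released at the root, and a local search is a runner released at the top of a basin. The algorithm is thus simulated by a tree strategy with at most $kA^2/25$ runners. By Lemma 7, its success probability in the original experiment, averaged over $z$ and the $R_i$, is at most $0.34+0.1<1/2$. Some realization of $f$ has the required property. □

THEOREM 9 (Optimality). *Let $n\ge2$, $H_0\ge8$ and $5(1+H_0)\le\Lambda_0\le e^{H_0/2}$. Let $\mathcal F$ be the class of functions on $(\mathbb R/\mathbb Z)^n$ that satisfy **A2** and for which $T=\{f<\min f+1\}$ is connected, with $\Lambda\le\Lambda_0$ and $H\le H_0$.*

*(a) For every $f\in\mathcal F$, Algorithm B with $p=\lceil8\Lambda_0\rceil$ finds $T$ within $13\Lambda_0H_0$ calls with probability at least $1/2$.*

*(b) For every algorithm that makes at most $\Lambda_0H_0/20000$ calls, there is an $f\in\mathcal F$ on which it finds $T$ with probability less than $1/2$.*

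*Proof.* Part (a) follows from Theorem 3(b). Including the initial evaluations, the number of calls is at most $p(H_0+3)\le13\Lambda_0H_0$.

For (b), take $k=\lfloor\Lambda_0/(1+H_0)\rfloor\ge5$, and let $A$ be the largest power of two not exceeding $H_0/8$. By (9) and (10), the function supplied by Lemma 8 belongs to $\mathcal F$. Moreover,
$$\frac{kA^2}{50}\ge\frac1{50}\cdot\frac{5\Lambda_0}{6(1+H_0)}\cdot\frac{H_0^2}{256}\ge\frac{\Lambda_0H_0}{20000}.$$
So Lemma 8 applies. □

## 6. Final Remarks

With complete local searches, a population of order $\Lambda$ keeps a prescribed basin with any fixed confidence. On the classes of Theorem 9, no algorithm reaches that basin with fewer calls in the worst case, apart from a constant factor. These conclusions have the following limits.

*The algorithms.* Algorithm B keeps the replacement rule and the reference value of CGLS, but it uses random parents and complete local searches. The results for finite local searches concern Algorithm A. We make no claim about the particular implementation of García-Palomares et al. (2006), whose interpolation steps need not preserve volume.

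*The integral.* The number $\Lambda$ can be exponential in the dimension, and it is usually unknown in advance. It gives a sufficient population size for every function covered, but not a necessary one. If all sublevel sets are connected, for example, two individuals succeed almost surely although $\Lambda=1+H$.

*The lower bound.* Theorem 9 counts a complete local search as one call, and its class imposes no common modulus of continuity. Whether the order $\Lambda H$ remains necessary for functions with a moderate Lipschitz constant in high dimension is left open.
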